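# Exact Worst-Case Complexity of a Regularized Newton Method for Equality Constrained Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang's regularized Newton method removes the negative curvature of the Lagrangian Hessian by a diagonal shift and then adds the KKT residual, capped by a constant. We ask how small this last term can be before the method becomes slower, in the worst case, than a first-order method. We assume bounded functions and derivatives, Lipschitz continuous Hessians, bounded multipliers and Jacobians of uniformly full rank. If the residual is raised to a power $\nu\in(0,1]$, the worst-case number of iterations needed to reduce it to $\varepsilon$ is $\Theta(\varepsilon^{-\max\{2,\,1+2\nu\}})$. With a second-order correction it is $\Theta(\varepsilon^{-\max\{2,\,3(1+2\nu)/4\}})$, which is also the exact order for affinely constrained and for unconstrained problems. So the order $\varepsilon^{-2}$ is kept exactly for $\nu\le 1/2$ and $\nu\le 5/6$, respectively. For Zhang's choice $\nu=1$ the two orders are $\varepsilon^{-3}$ and $\varepsilon^{-9/4}$.

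**Keywords:** constrained optimization; regularized Newton method; worst-case complexity; second-order correction

**2020 MR Subject Classification:** 65K05; 90C30; 90C60

## 1 Introduction

This paper concerns the problem

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $c:R^n\to R^m$ are twice continuously differentiable and need not be convex. The unconstrained case $m=0$ is included. Let $H_k$ be the Hessian of the Lagrangian and $\chi_k$ the KKT residual at the $k$th iterate. We study Newton methods that replace $H_k$ by

$$W_k=H_k+\big[\kappa\max\{0,-\lambda_{\min}(H_k)\}+\min(\beta,\chi_k^{\nu})\big]I,\qquad \kappa\ge1,\quad 0<\nu\le1,\quad\beta>0. \tag{1.2}$$

Zhang [1] proposed the case $\kappa=\nu=1$ and proved global convergence without a rate. His aim was to keep $W_k$ close to $H_k$. We ask what this closeness costs.

For unconstrained problems, shifts of this kind go back to Goldfeld, Quandt and Trotter [2]; the convex case is treated in [3, 4]. A large $\nu$ is attractive there, because it allows the local order $1+\nu$. The closest earlier result is that of Ueda and Yamashita [5], who proved an $O(\varepsilon^{-2})$ bound for the unconstrained method with Armijo's rule when $\kappa>1$ and $\nu\le1/2$. Cartis, Gould and Toint [6, 7] showed that steepest descent and Newton's method can both need about $\varepsilon^{-2}$ iterations. Additional negative curvature steps give the order $\varepsilon^{-3/2}$, with or without a logarithmic factor [8, 9].

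For (1.1), Curtis, O'Neill and Robinson [10] proved an $O(\varepsilon^{-2})$ bound for line search SQP with matrices that are uniformly positive definite on the null space of the Jacobian. Smee and Roosta [11] obtained this order by changing the direction when too little curvature is detected. Dimou and O'Neill [12] reached $O(\varepsilon^{-3/2})$ with cubic subproblems and second-order corrections. None of these results covers (1.2), where $W_k$ can approach singularity and the direction has no safeguard.

We determine the worst case for every $\kappa\ge1$ and $\nu\in(0,1]$, under Assumptions 3.1–3.3 below. These are essentially the assumptions of [1] together with Lipschitz continuity of the second derivatives. The number of iterations is $\Theta(\varepsilon^{-p})$, with $p$ given in Table 1.

Table 1: Exact complexity exponents

| Setting | $p$ | $p=2$ if and only if | $p$ for $\nu=1$ |
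|---|---|---|---|
| General constraints, line search of [1] | $\max\{2,1+2\nu\}$ | $\nu\le1/2$ | $3$ |
| General constraints, second-order correction | $\max\{2,\frac34(1+2\nu)\}$ | $\nu\le5/6$ | $9/4$ |
| Affine constraints, or no constraints | $\max\{2,\frac34(1+2\nu)\}$ | $\nu\le5/6$ | $9/4$ |

Thus the method of [1] has a worse exponent than steepest descent, even without constraints. The bound of [5] extends to $\kappa=1$ and to $\nu\le5/6$, and fails for $5/6<\nu\le1$. Finally, for $\nu>1/2$, the classical local remedy for the Maratos effect [13] improves the *global* exponent.

As in [8, 14], our upper bounds account separately for iterations that reduce the residual. The additional tool is a pair of potentials, which follow the parts of the projected gradient belonging to positive and to negative curvature.

We write $g=\nabla f$, $A$ for the Jacobian of $c$, and $A^+=A^T(AA^T)^{-1}$. A subscript $k$ denotes evaluation at the $k$th iterate and is often dropped inside proofs. Norms are Euclidean norms or the induced operator norms.

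Section 2 states the algorithms. Section 3 proves the upper bounds, and Section 4 gives examples that attain them.

## 2 Development of the Algorithms

With $L(x,\lambda)=f(x)+\lambda^Tc(x)$, put

$$H_k=\nabla^2_{xx}L(x_k,\lambda_k),\qquad R_k=g_k+A_k^T\lambda_k,\qquad \chi_k=\|R_k\|+\|c_k\|,$$

$$\Lambda_k=\max\{0,-\lambda_{\min}(H_k)\},\qquad \rho_k=\min(\beta,\chi_k^\nu),\qquad \tau_k=\kappa\Lambda_k+\rho_k .$$

Then $W_k=H_k+\tau_kI\succeq\rho_kI$. The merit function is $\Phi(x,\mu)=f(x)+\mu\|c(x)\|$.

**Algorithm A:** Fix $\sigma,\eta,\theta,r\in(0,1)$ and the parameters in (1.2). Choose $x_0$, $\lambda_0$ and $\mu_{-1}>0$. For $k=0,1,\dots$ do the following.

**Step 1** Stop if $\chi_k\le\varepsilon$.

**Step 2** Solve

$$W_kd_k+A_k^T\delta_k=-R_k,\qquad A_kd_k=-c_k. \tag{2.1}$$

**Step 3** Take $\mu_k=\mu_{k-1}$ if this value satisfies

$$\Delta_k:=-g_k^Td_k+\mu_k\|c_k\|\ \ge\ \tfrac12d_k^TW_kd_k+\sigma\mu_k\|c_k\|. \tag{2.2}$$

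Otherwise take

$$\mu_k=\frac{g_k^Td_k+\frac12d_k^TW_kd_k}{(1-\sigma)\|c_k\|}+\theta. \tag{2.3}$$

**Step 4** Let $x_k(a)=x_k+ad_k$. Let $\alpha_k$ be the largest $a\in\{1,r,r^2,\dots\}$ with

$$\Phi(x_k(a),\mu_k)\le\Phi(x_k,\mu_k)-\eta a\Delta_k. \tag{2.4}$$

**Step 5** Set $x_{k+1}=x_k(\alpha_k)$ and $\lambda_{k+1}=\lambda_k+\alpha_k\delta_k$.

For $\kappa=\nu=1$ this is the algorithm of [1]. If $c_k=0$, then $-g_k^Td_k=d_k^TW_kd_k$ and (2.2) holds. If (2.3) is used, it increases the penalty parameter and restores (2.2).

**Algorithm B:** Proceed as in Algorithm A, but use

$$x_k(a)=x_k+ad_k+a^2\bar d_k,\qquad \bar d_k=-\tfrac12A_k^+\,c''(x_k)[d_k,d_k].$$

Here $c''[d,d]$ has the components $d^T\nabla^2c_i\,d$. This is an arc search of the type of Mayne and Polak [13]. The two algorithms coincide if $c$ is affine or $m=0$.

## 3 Global Complexity

Fix $M\ge1$ and let $0<\varepsilon\le1$. An *$\varepsilon$-run of length $N$* consists of iterates $(x_k,\lambda_k)$, $0\le k\le N$, which all have $\chi_k>\varepsilon$ and satisfy the following assumptions.

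**Assumption 3.1** An open convex set $\mathcal A$ contains $x_k(a)$ for all $k<N$ and $a\in[0,1]$.

**Assumption 3.2** On $\mathcal A$, the functions $f,c$ and their first and second derivatives are bounded by $M$. The second derivatives have Lipschitz constant $M$.

**Assumption 3.3** For $k\le N$, $\|\lambda_k\|\le M$ and $A_kA_k^T\succeq M^{-2}I$.

In this section $C$ denotes positive constants that depend only on $M$, $\mu_{-1}$ and the parameters $\sigma,\eta,\theta,r,\beta,\kappa,\nu$. The same holds for the constants in $O(\cdot)$. In particular, they do not depend on $\varepsilon,N,n$ or $m$. The lemmas apply to an $\varepsilon$-run of either algorithm.

Let $P_k$ be the orthogonal projector onto the null space of $A_k$, and define

$$p_k=P_kg_k,\qquad B_k=P_kH_kP_k,\qquad u_k=-(B_k+\tau_kI)^{-1}p_k,$$

$$q_k=\|(I-P_k)R_k\|+\|c_k\|,\qquad t_k=\|d_k\|+\|u_k\|+\chi_k,$$

$$j=\max\{2,1/\nu\},\qquad \omega_k=\max\{\Lambda_k,\chi_k^{1/j}\},\qquad S=\max\{\varepsilon^{-\nu},\varepsilon^{\nu-1}\}.$$

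The quantities $\chi_k$, $\omega_k$ and $\|W_k\|$ are at most $C$. Also $B_k+\tau_kI\succeq\rho_kI$, and $\max\{\|p_k\|,q_k\}\le\chi_k\le\|p_k\|+q_k$. Moreover,

$$\max\{\chi_k,\varepsilon^\nu\}\le C\rho_k,\qquad \tau_k\le C\omega_k,\qquad \chi_k\le\omega_k^j,\qquad \frac{1+\omega_k^{2-j}}{\rho_k}\le CS. \tag{3.1}$$

For $\nu<1/2$, the last inequality uses $\omega_k^{2-j}\le\chi_k^{2\nu-1}$ and $\chi_k^\nu\le C\rho_k$.

We begin with estimates of a standard type; compare [1, 15].

**Lemma 3.1** We have $\mu_k\le C$, $t_k\le C$, $\sum_{k<N}\alpha_k\Delta_k\le C$, and

$$d_k^TW_kd_k+u_k^TW_ku_k+\|c_k\|\le C\Delta_k,\qquad \|d_k-u_k\|\le C\|c_k\|/\sqrt{\rho_k}, \tag{3.2}$$

$$\alpha_k\ge C^{-1}\min\{1,\Delta_k/\|u_k\|^2\},\qquad \alpha_k\ge\varepsilon^\nu/C. \tag{3.3}$$

The minimum is read as $1$ if $u_k=0$.

**Proof** The step $d$ minimizes $g^Td+\frac12d^TWd$ subject to $Ad=-c$. Comparison with $-A^+c$ shows that the minimum is at most $C\|c\|$. So (2.3) gives $\mu_k\le C$. Since $\mu_k$ is nondecreasing, (2.4) yields

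$$\eta\sum_{k<N}\alpha_k\Delta_k\le C+\sum_{k<N}(\mu_k-\mu_{k-1})\|c_k\|\le C.$$

The vector $d'=d-u$ satisfies $Ad'=-c$ and $PWd'=0$. Hence it minimizes $d'^TWd'$ subject to $Ad'=-c$, and

$$d'^TWd'\le C\|c\|^2,\qquad d^TWd=u^TWu+d'^TWd'.$$

With (2.2) this proves (3.2). By (3.1), $\|d'\|^2\le C\|c\|$ and $\|u\|\le\chi/\rho\le C$. Thus $t\le C$ and $\|d\|^2\le2\|u\|^2+C\Delta$.

Since $\|\bar d\|\le C\|d\|^2$, both algorithms satisfy

$$\Phi(x_k(a),\mu_k)\le\Phi(x_k,\mu_k)-a\Delta+Ca^2\|d\|^2,\qquad 0\le a\le 1.$$

So (2.4) can fail only if $Ca\|d\|^2>(1-\eta)\Delta$. This gives the first part of (3.3). The second follows from $\rho\|u\|^2\le C\Delta$. □

From now on, $e_k$ denotes any nonnegative sequence with

$$\sum_{k<N}e_k\le CS.$$

Like $C$, it may change from one occurrence to the next. For example, $\alpha_k\Delta_k(1+\omega_k^{2-j})/\rho_k\le e_k$ by (3.1) and Lemma 3.1. For any sequence with $0\le U_k\le C$,

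$$U_{k+1}\le(1-\alpha_k/C)U_k+e_k\quad\Longrightarrow\quad\alpha_kU_k+|U_{k+1}-U_k|\le e_k. \tag{3.4}$$

Indeed, summation bounds $\sum\alpha_kU_k$. The increases of $U_k$ sum to at most $CS$, and the decreases exceed them by at most $U_0$.

The next lemma shows that, up to such errors, $p_k$ evolves like the gradient of a quadratic function.

**Lemma 3.2** Let $p_k^+=p_k+\alpha_kB_ku_k$. Then

$$\|B_{k+1}-B_k\|+|\Lambda_{k+1}-\Lambda_k|\le C\alpha_kt_k, \tag{3.5}$$

$$\alpha_kq_k+\alpha_kt_k^2+\|p_{k+1}-p_k^+\|\le e_k, \tag{3.6}$$

$$\chi_{k+1}\le(1-\alpha_k)\chi_k+C\alpha_k\omega_kt_k+e_k. \tag{3.7}$$

Furthermore, for each fixed constant $C$,

$$C\alpha_k\omega_kt_k\le\tfrac12\alpha_k\omega_k^j+e_k. \tag{3.8}$$

**Proof** We have $\|x_{k+1}-x_k\|\le C\alpha\|d\|$, and (2.1) gives $\|\delta\|\le Ct$. The formula $P=I-A^+A$ and Assumption 3.3 give $\|P_{k+1}-P_k\|\le C\alpha\|d\|$. This proves (3.5). By Taylor expansion and (2.1),

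$$R_{k+1}=(1-\alpha)R-\alpha\tau d+O(\alpha\|d\|t),\qquad c_{k+1}=(1-\alpha)c+O(\alpha\|d\|^2). \tag{3.9}$$

In particular $\|R_{k+1}\|\le Ct$, so $(P_{k+1}-P_k)R_{k+1}=O(\alpha\|d\|t)$. Since $(I-P)d=-A^+c$, we obtain

$$q_{k+1}\le(1-\alpha)q+C\alpha(\|c\|+\|d\|t).$$

Now $t\le C(\|d\|+\|u\|+q)$, $q\le C$, and $\|d\|^2+\|u\|^2\le C\Delta/\rho$. Young's inequality gives

$$q_{k+1}\le(1-\alpha/2)q+C\alpha\Delta/\rho,$$

and (3.4) shows that $\alpha q\le e_k$.

Next, $t^2\le C(\Delta/\rho+q^2)$ and $\omega^{2-j}q\le\omega^2\le C$. Therefore $\alpha(1+\omega^{2-j})t^2\le e_k$. This implies (3.8) by Young's inequality, and (3.7) by (3.9).

Finally, $p^+=(1-\alpha)p-\alpha\tau u$. Projecting (3.9) and using (3.2), we get $\|p_{k+1}-p^+\|\le C\alpha(\|d-u\|+t^2)\le e_k$. □

The residual can therefore stay large only where there is enough negative curvature.

**Lemma 3.3** Let $V_k=\omega_k^j-\Lambda_k^j=\max\{0,\chi_k-\Lambda_k^j\}$. Then $\alpha_kV_k\le e_k$, and

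$$|\omega_{k+1}^j-\omega_k^j|\le C\alpha_kt_k\omega_k^{j-1}+e_k. \tag{3.10}$$

**Proof** Convexity and (3.5) give $\Lambda_{k+1}^j\ge\Lambda^j-C\alpha\omega t$. Combining this with (3.7), (3.8) and $\omega^j\le\chi+\Lambda^j$, we find

$$\chi_{k+1}-\Lambda_{k+1}^j\le(1-\alpha/2)(\chi-\Lambda^j)+e_k.$$

Take positive parts and apply (3.4). This gives $\alpha V+|V_{k+1}-V|\le e_k$. Then (3.10) follows from $|\Lambda_{k+1}^j-\Lambda^j|\le C\alpha t\omega^{j-1}+C(\alpha t)^j$ and $(\alpha t)^j\le C\alpha t^2$. □

We now separate positive from negative curvature. Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put

$$F_k^\pm=\varphi(\pm B_k/\omega_k),\qquad \pi_k=\|F_k^+p_k\|.$$

**Lemma 3.4** We have

$$\alpha_k\pi_k\le e_k,\qquad \alpha_k\omega_k\rho_k\|F_k^-u_k\|^2/\chi_k\le e_k. \tag{3.11}$$

**Proof** For symmetric matrices, $\|\varphi(X)-\varphi(X')\|\le C\|X-X'\|$. This follows by Fourier inversion from $\|e^{isX}-e^{isX'}\|\le|s|\,\|X-X'\|$, because $\varphi'$ has an integrable Fourier transform. Since $s\varphi'(s)$ is bounded, we also have

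$$\sup_s|\varphi(s/\omega')-\varphi(s/\omega)|\le C\min\{1,|\log(\omega'/\omega)|\}\le C|(\omega'/\omega)^j-1|.$$

Using (3.5), (3.10) and $0\preceq F_k^\pm\preceq I$, we obtain

$$\|F_{k+1}^\pm-F_k^\pm\|\le C\alpha t/\omega+\min\{1,e_k/\omega^j\}.$$

By (3.8), $\|p^+\|\le\|p\|+C\alpha\omega t\le2\omega^j+e_k$. Multiply the first term above by the first of these bounds, and the second term by the second. With (3.6) this gives

$$\|F_{k+1}^\pm p_{k+1}-F^\pm p^+\|\le C\alpha t\|p\|/\omega+e_k.$$

The vector $(I-F^+)p=-(I-F^+)(B+\tau I)u$ involves only eigenvalues $b\le\omega/2$ of $B$. For these, $0<b+\tau\le C\omega$. Hence $\|p\|\le\pi+C\omega t$. As $\pi\le\chi\le C\omega^2$, it follows that

$$\|F_{k+1}^\pm p_{k+1}-F^\pm p^+\|\le C\alpha t\sqrt\pi+e_k. \tag{3.12}$$

Passing from $p$ to $p^+$ multiplies the component with eigenvalue $b$ by $1-\alpha b/(b+\tau)$. For $b\ge\omega/4$ this factor lies in $[0,1-\alpha/C]$. Thus

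$$\pi_{k+1}\le(1-\alpha/C)\pi+C\alpha t\sqrt\pi+e_k.$$

Young's inequality, (3.6) and (3.4) give $\alpha\pi\le e_k$. Consequently the whole right side of (3.12) is at most $e_k$.

The matrix $F^-$ involves only eigenvalues $b\le-\omega/4$, so

$$(F^-p)^T(F^-p^+-F^-p)=\alpha(F^-u)^T(-B)(B+\tau I)F^-u\ge\tfrac14\alpha\omega\rho\|F^-u\|^2.$$

Use the Cauchy–Schwarz inequality, $\|F^-p\|\le\chi$ and (3.12). We get

$$\|F_{k+1}^-p_{k+1}\|\ge\|F^-p\|+\frac{\alpha\omega\rho\|F^-u\|^2}{4\chi}-e_k.$$

This also holds if $F^-p=0$, since then $F^-u=0$. Summation over $k$ proves the second part of (3.11). □

Define the exceptional set

$$E=\{k<N:\ q_k\ge\chi_k/2\ \text{ or }\ \Lambda_k\le\tfrac34\omega_k\ \text{ or }\ \pi_k\ge\chi_k/4\}.$$

If $\Lambda_k\le\frac34\omega_k$, then $V_k\ge\frac7{16}\chi_k$. So $q_k+V_k+\pi_k\ge\varepsilon/4$ on $E$, and Lemmas 3.2–3.4 give

$$\sum_{k\in E}\alpha_k\le CS/\varepsilon. \tag{3.13}$$

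We can now count the iterations.

**Theorem 3.1** Under Assumptions 3.1–3.3, every $\varepsilon$-run of Algorithm A or B has length

$$N\le C\varepsilon^{-\max\{2,\,1+2\nu\}}.$$

**Proof** The asserted bound equals $CS\varepsilon^{-1-\nu}$. By (3.3) and (3.13), it holds for $|E|$.

Let $k\notin E$. Then $\|(I-F^+)p\|\ge\chi-q-\pi\ge\chi/4$, and (3.2) gives

$$\Delta\ge C^{-1}p^T(B+\tau I)^{-1}p\ge\chi^2/(C\omega).$$

Since $\tau\ge\Lambda>\frac34\omega$, every eigenvalue $b\ge-\omega/2$ has $b+\tau\ge\omega/4$. Therefore $\|(I-F^-)u\|\le4\chi/\omega$.

If $\|u\|\le8\chi/\omega$, then (3.3) gives

$$\alpha\Delta\ge C^{-1}\min\{\Delta,\Delta^2/\|u\|^2\}\ge\varepsilon^2/C.$$

By Lemma 3.1 there are at most $C\varepsilon^{-2}$ such indices.

If $\|u\|>8\chi/\omega$, then $\|F^-u\|\ge\|u\|/2$, and (3.3) gives

$$\alpha\|u\|^2\ge C^{-1}\min\{\|u\|^2,\Delta\}\ge\chi^2/(C\omega).$$

The second quantity in (3.11) is then at least $\rho\chi/C\ge\varepsilon^{1+\nu}/C$. There are at most $CS\varepsilon^{-1-\nu}$ such indices. □

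With the correction, a short step is possible only when the shift is small. This improves the count.

**Theorem 3.2** Under Assumptions 3.1–3.3, every $\varepsilon$-run of Algorithm B has length

$$N\le C\varepsilon^{-\max\{2,\,3(1+2\nu)/4\}}.$$

The same holds for Algorithm A if $c$ is affine or $m=0$.

**Proof** By Theorem 3.1 we may assume $\nu>1/2$, so that $j=2$ and $S=\varepsilon^{-\nu}$. From $A\bar d=-\frac12c''[d,d]$ and $g=R-A^T\lambda$ we obtain

$$c(x_k(a))=(1-a)c+O(a^3\|d\|^3),$$

$$f(x_k(a))=f+ag^Td+a^2\big(R^T\bar d+\tfrac12d^THd\big)+O(a^3\|d\|^3).$$

Here $|R^T\bar d|\le C\chi\|d\|^2\le C\rho\|d\|^2\le C\Delta$ and $d^THd\le2\Delta-\tau\|d\|^2$. Thus a rejected value of $a$ satisfies

$$(1-\eta-Ca)\Delta+\tfrac12a\tau\|d\|^2<Ca^2\|d\|^3.$$

Apply this to $a=\alpha_k/r$. It follows that there is a constant $a_*\in(0,1)$ such that $\alpha_k\le a_*$ implies

$$\Lambda\le\tau\le\tfrac12\|d\|,\qquad \alpha^2\ge\frac{\Delta}{C\|d\|^3}\ge\frac{\varepsilon^\nu}{C\|d\|}. \tag{3.14}$$

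Outside $E$ we have $\Delta\ge\|p\|^2/C\ge\varepsilon^2/C$. With Lemma 3.1 and (3.13), this gives $\sum_{k<N}\alpha_k\le C\varepsilon^{-2}$. So at most $C\varepsilon^{-2}$ indices have $\alpha_k>a_*$.

Suppose now that $\alpha_k\le a_*$. If $\|d\|\ge\sqrt\varepsilon$, then (3.14) and $\Delta\ge\varepsilon^\nu\|d\|^2/C$ give

$$\alpha\Delta\ge(\varepsilon^\nu\|d\|)^{3/2}/C\ge\varepsilon^{3(1+2\nu)/4}/C.$$

Lemma 3.1 bounds the number of these indices as required.

If $\|d\|<\sqrt\varepsilon$, then $\Lambda<\omega/2$, so $k\in E$. Also $\alpha\ge\varepsilon^{\nu/2-1/4}/C$. By (3.13), the number of these indices is at most $C\varepsilon^{-1-\nu}\varepsilon^{1/4-\nu/2}=C\varepsilon^{-3(1+2\nu)/4}$. □

## 4 Worst-Case Examples

The parameters of the algorithm and $\mu_{-1}$ are now arbitrary but fixed. As in [7], each example depends on $\varepsilon$, while its constant $M$ does not. Fix a smooth compactly supported function $\ell$ with $\ell(s)=s$ for $|s|\le4$.

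**Lemma 4.1** For some $M$ and all $\varepsilon\in(0,1]$, there is an unconstrained $\varepsilon$-run of length $\lfloor\varepsilon^{-2}\rfloor$ in $R^2$.

**Proof** Take $f(y,z)=\cos z-\ell(2\varepsilon y)$ and start at the origin. While $0\le2\varepsilon y\le4$ and $z=0$, we have $\chi=2\varepsilon$, $\Lambda=1$ and $d=(2\varepsilon/\tau,0)$ with $\tau\ge1$. The first $\lfloor\varepsilon^{-2}\rfloor$ unit steps stay in this set. They are accepted because $f$ is affine there. □

In the next two examples, one component of the gradient stays of order $\varepsilon$. It decays during a long series of short steps, and then the second-order error of a unit step restores it. The first example fits a function to prescribed iterates, a technique used in [6, 7].

**Lemma 4.2** Let $\nu>1/2$. For some $M$ and all small $\varepsilon$, there is an unconstrained $\varepsilon$-run of length $\Omega(\varepsilon^{-3(1+2\nu)/4})$ in $R^3$.

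**Proof** *The iterates.* Write $x=(v,y,z)$ and $h=\sqrt\varepsilon$. Fix $\zeta\in(0,1)$ with $\eta(1+\zeta^2)<1$, and a large constant $K\ge5$. Let $\bar\alpha$ be the smallest power of $r$ for which

$$\bar\rho:=\bar\alpha^2h\ge K\varepsilon^\nu.$$

Then $\bar\rho<Kr^{-2}\varepsilon^\nu$, and $\bar\alpha\to0$ as $\varepsilon\to0$. Put $s=\bar\alpha h$, so that $s^2=\bar\rho h=o(\varepsilon)$ and $\bar\rho\le s$. Choose an even integer $J\in[1/(4\bar\alpha),1/(2\bar\alpha)]$, and let $T=Js+h$.

Let $\phi$ be a smooth function equal to $2(-1)^i\varepsilon$ on $[iT-h/4,\ iT+Js+h/4]$ for each integer $i$. The gaps have length $h/2$. So we can arrange $|\phi|\le2\varepsilon$ and $|\phi^{(l)}|=O(\varepsilon h^{-l})$ for $l\le3$, with absolute constants.

Starting from $x_0=(2\varepsilon,0,0)$, define

$$\xi_k=v_k+\phi(y_k),\qquad d_k=\Big(-\frac{\xi_k}{1+\bar\rho},\ h,\ \zeta_kh\Big),\qquad x_{k+1}=x_k+\alpha_kd_k.$$

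The steps come in cycles of $J+1$. The first $J$ steps have $\alpha_k=\bar\alpha$ and $\zeta_k=\zeta,-\zeta,\zeta,\dots$ in turn. The last has $\alpha_k=1$ and $\zeta_k=0$. Let

$$N=(J+1)\lfloor1/(\bar\rho h^2)\rfloor=\Omega(s^{-3})=\Omega(\varepsilon^{-3(1+2\nu)/4}).$$

Each $z_k$ is $0$ or $\zeta s$. On the segment $[x_k,x_k+d_k]$, the variable $v$ lies between $v_k$ and $-\phi(y_k)$. Hence $|v|\le2\varepsilon$ on all these segments, and also $0\le s^2y\le2$. Since $\phi$ changes sign during a unit step, each cycle starts with $|\xi_k|\ge4\varepsilon(1-\bar\rho)\ge3\varepsilon$. Therefore

$$\varepsilon<3\varepsilon(1-J\bar\alpha)\le|\xi_k|\le4\varepsilon.$$

*The function.* Set $g_k=(\xi_k,-s^2,-\zeta_ks^2)$ and $\rho_k=\min(\beta,\|g_k\|^\nu)$. Then $\rho_k\le(5\varepsilon)^\nu\le\bar\rho$. Let $\gamma=\zeta(1-r)$. Let $\varphi_0$ be smooth, equal to $1$ near the origin of $R^3$, and supported in the ball of radius $1/2$. Define

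$$G(z)=2\gamma^{-3}\operatorname{dist}(z,[0,\zeta s])^3,$$

$$b_k(x)=\varphi_0\Big(\frac{x-x_k}{\gamma s}\Big)\Big[-\zeta_ks^2(z-z_k)+\tfrac12(\bar\rho-\rho_k)\|x-x_k\|^2\Big],$$

$$f=\tfrac12\ell(v)^2+h\,\ell(v/h)\phi(y)-\ell(s^2y)+G(\ell(z))+\sum_{k=0}^Nb_k .$$

The $b_k$ have disjoint supports, and their derivatives of order $l\le3$ are $O(s^{3-l})$. Those of the second term are $O(h^{3-l})$, and $G''$ is Lipschitz continuous. So Assumption 3.2 holds on $R^3$, uniformly in $\varepsilon$.

At $x_k$ we have $\nabla f=g_k$ and $\nabla^2f=\operatorname{diag}(1,0,0)+(\bar\rho-\rho_k)I\succeq0$. Thus $W_k=\operatorname{diag}(1+\bar\rho,\bar\rho,\bar\rho)$, and the algorithm computes $d_k$.

*The line search.* Here the constants in $O(\cdot)$ do not depend on $K$. Since $\varepsilon^2\le\bar\rho h^2/K$,

$$\Delta_k=\bar\rho h^2\big(1+\zeta_k^2+O(1/K)\big).$$

Between $x_k$ and $x_k+ad_k$, the first two terms of $f$ change by $O(a\varepsilon^2)$. So the first three change by $-a\bar\rho h^2(1+O(1/K))$. The remaining terms vanish at all iterates. For large $K$, the choice of $\zeta$ shows that $a=\alpha_k$ satisfies (2.4).

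Now let $\alpha_k=\bar\alpha$ and $\bar\alpha/r\le a\le1$. The distance of the trial value of $z$ from $[0,\zeta s]$ is $\zeta h(a-\bar\alpha)\ge\gamma ah\ge\gamma s$. All the $b_i$ vanish at this trial point, while $G\ge2(ah)^3\ge2a\bar\rho h^2$. Hence $f$ increases and $a$ is rejected. The algorithm therefore generates the prescribed iterates, and $\chi_k\ge|\xi_k|>\varepsilon$. □

In the last example, the short steps are caused by the curvature of one constraint.

**Lemma 4.3** Let $\nu>1/2$. For some $M$ and all small $\varepsilon$, Algorithm A has an $\varepsilon$-run of length $\Omega(\varepsilon^{-1-2\nu})$ with $n=4$ and $m=1$.

**Proof** *The problem.* Fix smooth functions $\psi_1,\psi_2,Q$ of period $200$ with the following properties on $[0,200]$:

- $\psi_1$ is supported in $[6,14]$ and equals $1$ on $[7,13]$.
- $\psi_2$ is supported in $[15,200]$ and equals $1$ on $[16,199]$.
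- $0\le\psi_i\le1$ and $|\psi_i'|\le2$.
- $Q''=1$ outside $[10,12]$.

We choose first $\vartheta>0$ and then $h>0$ sufficiently small. Constants in $O(\cdot)$ depend on neither, and $o(\cdot)$ refers to $h\to0$, uniformly in $k$. Put $\bar\rho=\vartheta^{-2}h^{2\nu}$. Then $h^2\le\vartheta^2\bar\rho$ and $\bar\rho=o(h)$.

Write $x=(v,y,z,w)$, $Y=y/h$ and $Z=z/h$. Intervals for $Y$ are understood modulo $200$. Define $c=w-\frac12\ell(z)^2$ and

$$\begin{aligned}f={}&\tfrac12\ell(v)^2+h^3\ell(v/h)Q(Y)+\tfrac12h^4Q(Y)^2-\ell(\bar\rho hy)\\&+\vartheta\bar\rho h^2\big[\tfrac12\psi_2(Y)\ell(Z)^2-\psi_1(Y)\ell(Z)\big]-\frac{\bar\rho}{2\kappa}\ell(w)^2 .\end{aligned}$$

Assumption 3.2 holds on $\mathcal A=\{|w|<1\}$, uniformly in $h$, and $\|\nabla c\|\ge1$ everywhere. Put

$$\xi=v+h^2Q(Y),\qquad \Psi=-Y+\vartheta\big[\tfrac12\psi_2(Y)Z^2-\psi_1(Y)Z\big].$$

Where all arguments of $\ell$ lie in $[-4,4]$, we have

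$$f=\tfrac12\xi^2+\bar\rho h^2\Psi(Y,Z)-\frac{\bar\rho}{2\kappa}w^2,\qquad c=w-\tfrac12z^2. \tag{4.1}$$

Start from $y_0=z_0=w_0=\lambda_0=0$ and $\xi_0=h^2/10$. Let $\mu=\mu_{-1}$ and $K_1=1+2\max|Q''|$. We prove by induction that, as long as $\bar\rho hy_k\le1$,

$$|Z_k|\le2,\quad 0<\xi_k\le K_1h^2,\quad -\frac{\bar\rho h^2}{\eta\mu}\le c_k\le0,\quad |\lambda_k|\le\bar\rho h,\quad \mu_{k-1}=\mu. \tag{4.2}$$

These bounds and the estimates for $d_k$ below keep all trial segments in $\mathcal A$ and in the region where (4.1) is valid.

*The direction.* Assume (4.2). Then $w=O(h^2)$ and $\chi=\xi+o(h^2)$, so $\rho_k=O(\vartheta^2\bar\rho)$. The $(v,y,z)$ block of $H$ is $\nabla\xi\nabla\xi^T+O(\vartheta\bar\rho)$. The only other nonzero entry is $H_{ww}=-\bar\rho/\kappa$. Hence

$$\Lambda=\bar\rho/\kappa,\qquad \tau=\bar\rho\,(1+O(\vartheta^2)).$$

Write $d=(d_v,hd_Y,hd_Z,d_w)$, $\hat\lambda=\lambda+\delta$ and $\hat\xi=\xi+d_v+h^2Q'd_Y$. The system (2.1) reads

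$$\begin{aligned}
&\hat\xi+\tau d_v=0,\\
&hQ'\hat\xi+(\tau+\xi Q'')hd_Y+\bar\rho h(\Psi_Y+\Psi_{YY}d_Y+\Psi_{YZ}d_Z)=0,\\
&(\tau-\lambda)hd_Z+\bar\rho h(\Psi_Z+\Psi_{YZ}d_Y+\Psi_{ZZ}d_Z)=z\hat\lambda,\\
&\hat\lambda=\bar\rho w/\kappa-(\tau-\bar\rho/\kappa)d_w,\qquad d_w=-c+zhd_Z .
\end{aligned}$$

Let $D=1+|d_Y|+|d_Z|$. The first and last lines give $d_v,d_w=O(h^2D)$ and $\hat\xi,\hat\lambda=O(\bar\rho h^2D)$. Dividing the other two lines by $\bar\rho h$, we find

$$(I+\nabla^2\Psi)(d_Y,d_Z)^T=-\nabla\Psi+O(\vartheta^2D).$$

Since $\nabla^2\Psi=O(\vartheta)$, it follows that $D=O(1)$ and

$$d_Y=1+O(\vartheta)\in[\tfrac12,2],\qquad d_Z=\vartheta\big[\psi_1+\psi_1'-(\psi_2+\psi_2')Z\big]+O(\vartheta^2). \tag{4.3}$$

In particular, $d_Z\ge\vartheta/2$ for $Y\in[7,13]$. For $Y\in[0,6]$, the third line of the system gives $d_Z=O(h^2)$. The bound on $\lambda$ in (4.2) persists, because $\lambda_{k+1}$ lies between $\lambda_k$ and $\hat\lambda$.

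*The line search.* At the point $x+ad$, for some intermediate value $\tilde Y$,

$$\xi(a)=(1-a)\xi+a\hat\xi+\tfrac12a^2h^2d_Y^2Q''(\tilde Y),\qquad c(a)=(1-a)c-\tfrac12a^2h^2d_Z^2\le0. \tag{4.4}$$

Thus $|\xi(a)|\le K_1h^2$ and $\xi(a)-\xi=O(ah^2)$. By (4.1) and (4.3),

$$f(x+ad)-f(x)=-a\bar\rho h^2(1+O(\vartheta)),\qquad g^Td=-\bar\rho h^2(1+O(\vartheta)).$$

Hence $g^Td+\frac12d^TWd=\frac12(g^Td+\hat\lambda c)<0$, and $\mu_k=\mu$. The test (2.4) becomes

$$\tfrac12ah^2d_Z^2\le(1-\eta)|c|+\Gamma(a)\bar\rho h^2/\mu, \tag{4.5}$$

where $\Gamma(a)=1-\eta+O(\vartheta)\in[(1-\eta)/2,1]$. An accepted step therefore satisfies

$$|c_{k+1}|\le(1-\eta\alpha)|c|+\alpha\bar\rho h^2/\mu.$$

This preserves the bound on $c$ in (4.2). From (4.5) we also obtain

$$\alpha_k=1\ \text{ if }Y_k\in[0,6],\qquad \alpha_k\le\frac{8\bar\rho}{\eta\mu\vartheta^2}=o(1)\ \text{ if }Y_k\in[7,13]. \tag{4.6}$$

*The bound on $Z$.* Consider the iterates with $Y_k$ in one interval of length $l$. By (4.3), the sum of their step sizes is at most $2(l+2)$. Once the interval has been crossed, this sum is at least $(l-2)/2$.

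Suppose that the first iterate of a period has $Z=Z_*$ with $|Z_*|\le1$. Then $Z=Z_*+O(\vartheta)$ throughout that period, so $|Z|\le2$. At the first iterate of the next period,

$$Z=(1-\vartheta\Sigma_2)Z_*+\vartheta\Sigma_1+O(\vartheta^2),\qquad \Sigma_i=\sum\alpha_k(\psi_i+\psi_i')(Y_k),$$

where the sums extend over the period. We have $|\Sigma_1|\le3\cdot20=60$, $\Sigma_2=O(1)$ and $\Sigma_2\ge181/2-24>66$. So the new value satisfies $|Z|\le1-6\vartheta+O(\vartheta^2)\le1$.

*The lower bound on $\xi$.* A step that meets $[10,12]$ starts in $[7,13]$, and so has $\alpha_k=o(1)$. Along every other step $Q''=1$. By (4.4), every step satisfies

$$\xi_{k+1}\ge(1-\alpha_k)\xi_k-\alpha_k\,o(h^2),$$

and a unit step gives $\xi_{k+1}\ge h^2/8-o(h^2)\ge h^2/10$.

By (4.6), the first step of each period is a unit step. The step sizes between consecutive unit steps therefore sum to at most $404$. Each of them is at most $r$, so $1-\alpha_k\ge(1-r)^{\alpha_k/r}$. It follows that

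$$\xi_k>K_2h^2,\qquad K_2=(1-r)^{404/r}/20.$$

This completes the induction.

*The count.* Choose $h=\sqrt{\varepsilon/K_2}$. The $v$ component of $R_k$ is $\xi_k$, so $\chi_k>\varepsilon$. The iterates cross $\lfloor1/(200\bar\rho h^2)\rfloor$ periods. In each period, the step sizes with $Y_k\in[7,13]$ sum to at least $2$. By (4.6), this takes at least $\eta\mu\vartheta^2/(4\bar\rho)$ iterations. With $\vartheta$ fixed, the total is $\Omega(\bar\rho^{-2}h^{-2})=\Omega(\varepsilon^{-1-2\nu})$. □

Combining the examples with Section 3 gives the main result.

**Theorem 4.1** Fix $\kappa\ge1$, $\nu\in(0,1]$, $\mu_{-1}>0$ and the other parameters of the algorithm. Let $M$ be sufficiently large. As $\varepsilon\to0$, the greatest length of an $\varepsilon$-run under Assumptions 3.1–3.3 is

1. $\Theta(\varepsilon^{-\max\{2,\,1+2\nu\}})$ for Algorithm A;
2. $\Theta(\varepsilon^{-\max\{2,\,3(1+2\nu)/4\}})$ for Algorithm B;
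3. $\Theta(\varepsilon^{-\max\{2,\,3(1+2\nu)/4\}})$ for Algorithm A on affinely constrained problems, and also on unconstrained problems.

The upper bounds are independent of the dimensions, and the lower bounds are attained with $n\le4$ and $m\le1$.

**Proof** Theorems 3.1 and 3.2 give the upper bounds. Lemmas 4.1 and 4.3 give the lower bound in the first statement, and Lemmas 4.1 and 4.2 give the others. To turn an unconstrained example into an affinely constrained one, add a variable $w$ and the constraint $w=0$, and take $w_0=\lambda_0=0$. The other components of the iterates do not change. □

**Remark 4.1** In all the examples, $\|g_k+A_k^T\lambda\|>\varepsilon$ for every $\lambda$. A better multiplier in the stopping test would not shorten these runs.

**Remark 4.2** The proofs use only that $\rho_k$ lies between two positive multiples of $\chi_k^\nu$. They therefore also cover the uncapped choice $\rho_k=\text{const}\cdot\chi_k^\nu$ of [5].

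## 5 Conclusions

Under Assumptions 3.1–3.3, the regularization (1.2) keeps the complexity $O(\varepsilon^{-2})$ exactly when $\nu\le1/2$. For affine constraints, or with a second-order correction, the threshold is $5/6$. The factor $\kappa$ has no effect on the exponent, so the minimal eigenvalue shift of [1] costs nothing in this sense. The power $\nu=1$ does have a cost: it gives the order $\varepsilon^{-3}$, which the correction reduces to $\varepsilon^{-9/4}$. These are worst-case statements about iteration counts and do not describe typical performance.
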